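\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{The Per-Round Cost of Weighted Norms\\ in Dynamic Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

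\begin{document}
\maketitle

\begin{abstract}
Jacobsen and Orabona showed that every weighted norm of the comparator sequence
comes with a near-optimal dynamic regret guarantee, and that one such norm, built
from Haar wavelets, needs only $\cO(\log T)$ vector updates per round. We
determine how far this efficiency extends. Our lower bounds hold in high
dimension for all deterministic learners that handle gradients through linear
combinations and inner products, with unlimited memory and scalar computation.
For the Haar norm with its rounds reordered, a learner that reads $s$ stored
vectors per round loses a factor $\widetilde\Omega(T^{1/(2s+2)})$ in regret. We
match this exponent for \emph{every} variability measure that is a weighted sum of
squared differences between pairs of comparators, by showing that each can be
replaced with a reordered and reweighted Haar norm. For this class,
$\Theta(\log T/\log\log T)$ reads per round are therefore necessary and sufficient
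for near-optimal regret. Once a squared term may involve three comparators,
polylogarithmic work per round can be essentially no better than always playing
zero. For arbitrary weighted norms, the optimal loss with $s$ operations per round
is $\widetilde\Theta(\sqrt{T/s})$.
\end{abstract}

\section{Introduction}

This paper concerns the computation required in \emph{Online Linear Optimization}
(OLO), the problem to which online convex optimization reduces by linearization.
The game lasts $T$ rounds. In round $t$ the learner outputs $w_t\in\R^d$, is shown
a gradient $g_t\in\R^d$ with $\norm{g_t}\le1$, and pays $\inner{g_t,w_t}$. Its
\emph{dynamic regret} \citep{zinkevich} against comparators
$\vec u=(u_1,\dots,u_T)$ is
\[
  R_T(\vec u):=\sum_{t=1}^T\inner{g_t,w_t-u_t}~.
\]

Any useful bound on $R_T(\vec u)$ has to charge for the variability of $\vec u$.
\citet{JO} proposed to measure it by a weighted norm
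\[
  \norm{\vec u}_S^2:=\sum_{t,t'}S_{tt'}\inner{u_t,u_{t'}},
\]
where $S\in\R^{T\times T}$ is positive definite. Write $K=S^{-1}$. For every $S$
they give an algorithm whose regret is $\norm{\vec u}_S\sqrt{\Tr K}$, ignoring
logarithmic factors and an additive constant of the user's choice, and they prove
a corresponding lower bound. They also set out three criteria for choosing $S$.
The norm should express a sensible notion of variability, the penalty $\Tr K$
should be small, and the algorithm should touch only $\cO(\log T)$ variables per
round.

Their lower bound describes the conflict between the first two criteria. For the
third they give one example, the Haar norm, which they run with $\cO(\log T)$
vector operations per round. For a general $S$, the $t$-th play of their algorithm
combines all $t-1$ earlier gradients. Can the $\log T$ be lowered? And which other
norms can be served at a similar cost, if we may redesign the algorithm and give
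up a little regret?

To quantify what is given up, define the \emph{price} of a learner $\cA$ for $S$ as
\[
  \rho(\cA,S):=\frac{1}{\sqrt{\Tr K}}\,
  \sup\big\{R_T(\vec u):\ \norm{\vec u}_S\le1,\ \norm{g_1},\dots,\norm{g_T}\le1\big\}~.
\]
Price $1$ is attainable with enough computation, the algorithm of \citet{JO} has
price $\cO(\log T)$, and always playing zero has price at most $\sqrt T$. The
learner is told the radius of the comparator class, so lower bounds on the price
apply to parameter-free algorithms as well.

The answers depend on how many comparators interact in one term of the norm. Call
$S$ \emph{$k$-term} if it is a sum of matrices $aa^\top$ in which each $a$ has at
most $k$ nonzero entries. Two-term norms are those of the form
\[
  \norm{\vec u}_S^2=\sum_j\norm{\alpha_ju_{t_j}-\beta_ju_{t'_j}}^2~.
\]
They include the squared path-length anchored at $u_T$, its versions with several
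seasonal lags, smoothness over any weighted graph on the rounds, and the Haar
norm.

\paragraph{Contributions.}
We study \emph{vector learners}, which are deterministic and handle gradients only
through linear combinations and inner products (Section~\ref{sec:model}). We count
their vector operations and their reads of previously stored vectors. Everything
else is free. Table~\ref{tab} summarizes the results.

Our first result is an explicit lower bound (Section~\ref{sec:lb}). If the rounds
of the Haar norm are put in bit-reversed order, then an average of $s$ reads per
round forces price $\widetilde\Omega(T^{1/(2s+2)})$. The hard comparators are
simply periodic, with unknown period. In its original order, the same norm can be
run with $\cO(1)$ amortized operations.

Our second result shows that no two-term norm is harder than this example
(Section~\ref{sec:ub}). Each can be replaced by a reordered and reweighted Haar
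norm, which is smaller on every comparator sequence and whose penalty is larger by
only a polylogarithmic factor. So the $\cO(d\log T)$ running time obtained by
\citet{JO} for one norm is available for the whole class, and it can be improved
for the class by a factor of order $\log\log T$ and no more.

Finally, efficiency stops at two terms (Section~\ref{sec:general}). Some
three-term norms have price $\widetilde\Omega(\sqrt T)$ under a polylogarithmic
per-round budget, and for unrestricted norms the trade-off is
$\widetilde\Theta(\sqrt{T/s})$.

\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
Norms & Budget per round & Worst-case price & Budget for polylog price\\
\midrule
Two-term & $s$ reads, amortized & $\widetilde\Theta(T^{1/(2s+2)})$ & $\Theta(\log T/\log\log T)$\\
Three-term & $s$ operations & $\widetilde\Omega(\sqrt T/s)$ & $\widetilde\Omega(\sqrt T)$\\
All & $s$ operations, amortized & $\widetilde\Theta(\sqrt{T/s})$ & $\widetilde\Theta(T)$\\
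\bottomrule
\end{tabular}
\caption{Results for vector learners, with $1\le s\le T$. The lower bounds assume
$d\ge T$. The upper bounds hold for every $d$ and need no amortization.}
\label{tab}
\end{table}

\paragraph{Related Work.}
The Haar norm of \citet{JO} grew out of the sparse coding approach of
\citet{sparse}. The framework was later extended to reproducing kernels by
\citet{kernel}, who note that their update generally takes $\cO(t)$ time in round
$t$ and point to kernel approximation as a remedy. Our results describe what such
a remedy can achieve. For path-length bounds, the standard methods run
$\cO(\log T)$ base learners \citep{ader,pfmd}, and there is work on reducing the
number of projections \citep{zhao} or of learners \citep{luhazan}. The latter
paper also proves a limitation of one particular proof technique. In private
continual counting and online convolution, related questions have been studied for
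the memory of a given linear transformation \citep{blt,convolution}. We know of no
published lower bound on the per-round work needed for a weighted-norm regret
guarantee.

Our first lower bound adapts the information transfer method that \citet{PD} used
for partial sums. Bit reversal is a classical hard order for such arguments
\citep{wilber}. Data structure bounds do not apply directly, because a learner is
not required to compute any particular quantity. We close this gap with a
resisting oracle, in the sense of \citet{NY}, that acts on Gram matrices. The
bounds of Section~\ref{sec:general} combine that oracle with parameter counting of
the kind used for matrix rigidity \citep{valiant}. A similar jump in difficulty
just beyond graph Laplacians is known for linear systems \citep{KZ}.

What we call $k$-term is known as factor width at most $k$ \citep{boman}. Our
upper bound borrows block elimination from sparsified Cholesky factorization
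\citep{cholesky}, and sampling by effective resistance from spectral sparsifiers
and thin trees \citep{SS,HO}. Placing a balanced tree over a depth-first order is
due to \citet{HLP}, and \citet{CGVZ} use random spanning trees for fast prediction
on graphs. Those two papers bound mistakes on binary labels. Here one tree must
control all real-valued comparators at once while preserving the diagonal of $K$.

\paragraph{Notations.}
Throughout, $T\ge2$, $[T]=\{1,\dots,T\}$, budgets $s$ are integers, and $\log$ has
base two. A tilde hides powers of $\log T$. We write $e_t$ for a standard basis
vector, $\one_J$ for the indicator vector of a set $J$, and $\Id$ for the identity.
Unmarked norms are Euclidean for vectors and spectral for matrices. For symmetric
matrices, $\inner{A,B}=\Tr(AB)$, and $A\succeq B$ means that $A-B$ is positive
semidefinite. The Gram matrix of the gradients is
$\Gamma=(\inner{g_t,g_{t'}})_{t,t'}$.

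\section{A reduction to Gram matrices}\label{sec:model}

We begin with the model of computation.

\begin{definition}
A \emph{vector learner} keeps a list of vectors in $\R^d$, initially containing
only $0$. An \emph{operation} selects two entries $y,y'$ and either appends
$\alpha y+\beta y'$ or returns the number $\inner{y,y'}$. In round $t$ the learner
performs some operations, plays an entry as $w_t$, has $g_t$ appended to the list,
and performs some more operations. All of its choices are arbitrary deterministic
functions of $T$, $d$, $S$ and the numbers returned so far.

An entry is \emph{read} in round $t$ if it was appended in an earlier round and is
an operand or the play in round $t$. It counts once in that round, however often
it is used.
\end{definition}

Gradient descent is a vector learner, and so are ensembles of its copies with
loss-dependent weights. Section~\ref{sec:ub} shows that the algorithm of
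\citet{JO} is one for every $S$. A round with $s$ operations has at most $2s+1$
reads, so a lower bound on reads also bounds operations.

The \emph{transcript} of a run records the learner's choices and the numbers
returned. It determines, for each entry, a \emph{coefficient vector} $a\in\R^T$
such that the entry equals $\sum_ta_tg_t$. The \emph{tests} of round $t$ are the
following pairs: the coefficient vectors $(a,a')$ of each inner product taken in
that round, the pair $(c_t,e_t)$ where $c_t$ is the coefficient vector of $w_t$,
and the pair $(e_t,e_t)$.

\begin{proposition}\label{prop:gram}
For any gradients and plays,
\begin{equation}\label{eq:regret}
  \sup_{\norm{\vec u}_S\le1}R_T(\vec u)=\sum_{t=1}^T\inner{g_t,w_t}+\sqrt{\inner{K,\Gamma}}~.
\end{equation}
Moreover, let $d\ge T$, and run a vector learner for $t$ rounds on gradients with
Gram matrix $\Gamma$. Suppose that $\Gamma'\succeq0$ satisfies
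$a^\top\Gamma'a'=a^\top\Gamma a'$ for all tests $(a,a')$ of these rounds. Then there
are gradients with Gram matrix $\Gamma'$. They have the same norms, and they
produce the same transcript and the same losses.
\end{proposition}
\begin{proof}
The norm dual to $\norm{\cdot}_S$ is $\norm{\cdot}_K$, and
$\norm{\vec g}_K^2=\inner{K,\Gamma}$. This gives \eqref{eq:regret}. Since $d\ge t$,
the matrix $\Gamma'$ is the Gram matrix of some vectors in $\R^d$. As long as the
two runs agree, the learner makes the same next choice. If that choice is an inner
product, the two answers are $a^\top\Gamma a'$ and $a^\top\Gamma'a'$, which
coincide. Hence the transcripts agree, and the remaining tests give the losses and
the norms.
\end{proof}

On orthonormal gradients a vector learner has zero loss in every round, so its
price is at least $1$ when $d\ge T$. Our lower bounds for vector learners start
from this run and add correlations that no test detects.

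\section{Lower bounds for unknown periods and Haar norms}\label{sec:lb}

Suppose that the comparators lie in the unit ball and have period $m$. If $m$ is
known, one copy of gradient descent per residue class has regret $\cO(\sqrt{mT})$
and reads one vector per round. If $m$ is an unknown power of two, the obvious
remedy is to serve all $\log T$ periods at once. The next theorem quantifies what
is lost by doing less. Its proof is in Appendix~\ref{app:period}.

\begin{theorem}\label{thm:period}
Let $T$ be a power of two, $d\ge T$ and $s\ge0$. Consider a vector learner that
makes at most $sT$ reads in every run. There are unit gradients with
$\inner{g_t,w_t}=0$ for all $t$, a power of two $m\le T$, and an $m$-periodic
sequence $\vec u$ in the unit ball such that
\[
  R_T(\vec u)\ \ge\ \frac{T^{1/(2s+2)}}{\sqrt{2(s+1)^3}}\,\sqrt{mT}~.
\]
\end{theorem}

The proof considers $s+1$ periods in geometric progression. For each one, the
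adversary makes consecutive blocks of gradients resemble each other in all
directions that the learner does not carry from one block to the later ones.
Preventing this takes one read per round for each period, and no read serves two
periods.

We now translate the theorem into weighted norms. Let $H$ be the unnormalized Haar
matrix. Its columns are $\one_{[T]}$ and the vectors $\one_{J}-\one_{J'}$, where
$J,J'$ are the two halves of a dyadic interval. The Haar norm of \citet{JO} has
$S_{\rm Haar}=(HH^\top)^{-1}$. It is two-term, and $\Tr(HH^\top)=T(1+\log T)$
(Lemma~\ref{lem:haar}).

Let $S_{\rm rev}$ be the same matrix with the rounds relabeled by reversing the
$\log T$ binary digits of $t-1$. This turns dyadic intervals into residue classes.
Writing $\bar u_{i,q}$ for the average of $u_t$ over $t\equiv i\pmod q$, we get
\begin{equation}\label{eq:rev}
  \norm{\vec u}_{S_{\rm rev}}^2=\norm{\bar u_{1,1}}^2+
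  \frac14\sum_{q=1,2,4,\dots,T/2}\ \sum_{i=1}^q\norm{\bar u_{i,2q}-\bar u_{i+q,2q}}^2~.
\end{equation}

\begin{corollary}\label{cor:lb}
Every learner $\cA$ as in Theorem~\ref{thm:period} satisfies
\[
  \rho(\cA,S_{\rm rev})\ \ge\ \frac{T^{1/(2s+2)}}{\sqrt{2(s+1)^3(1+\log T)}}~.
\]
In particular, polylogarithmic price requires $s=\Omega(\log T/\log\log T)$.
\end{corollary}
\begin{proof}
For the sequence $\vec u$ of Theorem~\ref{thm:period}, the terms of \eqref{eq:rev}
with $q\ge m$ vanish, and each of the other $m$ terms is at most $1$. So
$\vec u/\sqrt m$ has norm at most $1$. The learner's loss is zero, so its regret
against this sequence is $R_T(\vec u)/\sqrt m$. Divide by $\sqrt{T(1+\log T)}$.
\end{proof}

The reordering is essential, although it changes neither the trace nor the
sparsity of $H$. The following observation is proved in Appendix~\ref{app:haar}.

\begin{proposition}\label{prop:haar}
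The algorithm of \citet{JO} for $S_{\rm Haar}$ can be run with $\cO(T)$ operations
in total, that is, in amortized time $\cO(d)$ per round.
\end{proposition}

\section{Fast dynamic regret for two-term norms via trees}\label{sec:ub}

We now show that Corollary~\ref{cor:lb} gives the worst case over all two-term
norms. The plan is to replace $K$ by a larger matrix $K'$ that admits sparse
updates, and then to run Algorithm~\ref{alg}.

\begin{algorithm}[t]
\textbf{Input:} $K'=FF^\top+\Lambda$, with $\Lambda$ diagonal and nonnegative\\
\textbf{Initialize:} $z_i=0\in\R^d$ for each column $i$ of $F$\\
\For{$t=1:T$}{
  Set $\theta_t=\sum_{i:F_{ti}\ne0}F_{ti}z_i$\\
  Play $w_t=-\eta_t\theta_t$ and observe $g_t$\\
  Set $z_i\leftarrow z_i+F_{ti}g_t$ for each $i$ with $F_{ti}\ne0$
}
\caption{Sparse updates for a dominating matrix}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:sparse}
Suppose that $K'\succeq K$ and that each row of $F$ has at most $s\ge1$ nonzero
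entries. Then Algorithm~\ref{alg} uses at most $s$ reads and $\cO(s)$ operations in
each round. With $\eta_t=(\Tr K')^{-1/2}$, its price for $S$ is at most
$\sqrt{\Tr K'/\Tr K}$. The parameter-free algorithm of \citet[Theorem~2]{JO} for
the matrix $(K')^{-1}$ can be run at the same cost.
\end{proposition}
\begin{proof}
The cost is clear, and $\theta_t=\sum_{t'<t}K'_{tt'}g_{t'}$. The quantity
$q_t=\sum_{t',t''\le t}K'_{t't''}\inner{g_{t'},g_{t''}}$ satisfies
\begin{equation}\label{eq:q}
  q_t=q_{t-1}+2\inner{\theta_t,g_t}+K'_{tt}\norm{g_t}^2~.
\end{equation}
With a constant step $\eta$, the total loss is therefore at most
$\frac\eta2(\Tr K'-q_T)$. Also
$\sqrt{\inner{K,\Gamma}}\le\sqrt{q_T}\le\frac\eta2q_T+\frac1{2\eta}$. The bound on
the price follows from \eqref{eq:regret}.

The algorithm of \citet{JO} multiplies the output of a one-dimensional learner by
a projected follow-the-regularized-leader iterate, whose $t$-th block is a scalar
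multiple of $\theta_t$. All scalars involved are determined by the past values of
$q_t$, $\inner{\theta_t,g_t}$ and $\norm{g_t}^2$. By \eqref{eq:q}, two inner products
per round supply them.
\end{proof}

\begin{remark}
Our lower bounds need determinism, or else an environment that knows the learner's
random bits. If $F$ is a single Gaussian column with covariance $K$ and
$\eta_t=(\Tr K)^{-1/2}$, then on a gradient sequence fixed in advance the expected
plays of Algorithm~\ref{alg} are those for $K'=K$. This argument does not cover
subgradients of convex losses, which depend on the plays and hence on $F$.
\end{remark}

Proposition~\ref{prop:sparse} does not ask for a spectral approximation of $K$. It
asks for domination in one direction, and for control of the diagonal in the
other. This leaves enough room for a single tree.

\begin{theorem}\label{thm:tree}
Let $S$ be two-term, $s\ge1$ and $b=\lceil T^{1/(s+1)}\rceil$. There are an
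ordering of the rounds, a diagonal matrix $D$, and weights $\kappa_J\ge0$ indexed by
the aligned blocks $J$ of $1,b,\dots,b^s$ consecutive rounds in that ordering, such
that
\[
  K':=D\Big(\sum_J\kappa_J\one_J\one_J^\top\Big)D
\]
satisfies $K'\succeq K$ and $K'_{tt}\le C\,sb\,(\log T)^3K_{tt}$ for all $t$. Here
$C$ is a universal constant.
\end{theorem}

The Haar matrix $HH^\top$ has this form with $b=2$, $D=\Id$, weight $2$ on single
rounds and weight $1$ on the other blocks. The proof, in Appendix~\ref{app:tree},
eliminates the rounds in batches, in roughly decreasing order of $K_{tt}$. Each
eliminated round is attached to one random surviving neighbor in the current Schur
complement. A depth-first traversal of the resulting tree gives the ordering.
Randomness is used only to find $K'$, and the resulting learner is deterministic.

\subsection{Trading off regret and computation}

In Theorem~\ref{thm:tree}, the blocks of length one form a diagonal matrix, and
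each round lies in at most $s$ other blocks. Proposition~\ref{prop:sparse} therefore
gives the following.

\begin{corollary}\label{cor:ub}
For every two-term $S$, every $d$ and every $1\le s\le\log T$, there is a vector
learner with at most $s$ reads and $\cO(s)$ operations in each round whose price is
$\cO(T^{1/(2s+2)}\log^2T)$.
\end{corollary}

This matches Corollary~\ref{cor:lb} up to logarithmic factors, and
$s\approx\log T/\log\log T$ gives polylogarithmic price. Adaptivity is preserved as
well. The guarantee of \citet[Theorem~2]{JO} depends on $S$ through
$\norm{\vec u}_S$, $\sum_tK_{tt}\norm{g_t}^2$ and $\max_tK_{tt}$. Passing to $K'$
does not increase the first of these, and it multiplies the other two by
$\cO(T^{1/(s+1)}\log^4T)$.

\section{Beyond two-term norms}\label{sec:general}

For an arbitrary $S$, one can keep the $s$ leading eigenvectors of $K$ and bound
the rest by a multiple of the identity. The next theorem shows that in the worst
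case no vector learner does much better. Its proof is in
Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
There is a universal constant $c>0$ such that the following hold for $1\le s\le T$.
\begin{enumerate}
\item[(a)] For every $S$ and $d$, some vector learner with $\cO(s)$ operations in
each round has price at most $\sqrt{1+T/s}$.
\item[(b)] If $d\ge T$, there is an $S$ for which every vector learner with at most
$sT$ operations in total has price at least $c\sqrt{T/(s\log T)}$.
\item[(c)] If $d\ge T$, there is a three-term $S$ for which every vector learner
with at most $s$ operations in each round has price at least $c\sqrt T/(s\log T)$.
\end{enumerate}
\end{theorem}

The proof rests on a partial converse to Proposition~\ref{prop:sparse}. By
semidefinite duality, a fast learner with small price yields a matrix
$Q\succeq K$ with small trace and a short description, even if the learner makes no
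use of weighted norms. There are too few such matrices to dominate every $K$.

Part (c) with $s=\cO(\log T)$ shows that the third criterion of \citet{JO} can
cost almost everything that learning gains over playing zero. Its budget is not
amortized, because the construction puts the hard rounds first and uses the others
as auxiliary variables.

A version of part (b) also holds in dimension one and outside the vector model.

\begin{proposition}\label{prop:scalar}
Let $d=1$, $T\ge32$, and let $r\ge1$ be an integer. For any family of fewer than
$e^{rT/32}$ deterministic learners, there is an $S$ for which all of them have
price at least $\sqrt{T/(32r)}$.
\end{proposition}

The proof, in Appendix~\ref{app:scalar}, uses only gradients in $\{\pm1\}$. For
$s\le T$ there are $\exp(\cO(sT\log T))$ Boolean circuits with $sT$ gates and output
bits. So the bound in (b) also holds for learners implemented by such circuits,
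under any fixed encoding of the plays.

\section{Conclusion}

We have determined, up to logarithmic factors, the trade-off between dynamic regret
and per-round work for two-term norms and for general weighted norms. The Haar
construction turns out to be universal for the first class, and one reordering of
it is the hardest member of that class.

Several questions remain. We have not found the optimal powers of $\log T$, and for
three-term norms and large $s$ there is a gap between $\sqrt T/s$ and
$\sqrt{T/s}$. Apart from Proposition~\ref{prop:scalar}, our lower bounds need
$d\ge T$ and exclude access to individual coordinates, and with it bit packing and
fast matrix multiplication. It would be interesting to prove
Theorem~\ref{thm:period} in the cell-probe model, or for learners with private
randomness facing convex losses.

\appendix

\section{Proofs for Section~\ref{sec:lb} (Lower bounds for unknown periods and Haar norms)}

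We first describe the perturbations used by the adversary. Let $n=s+1$, and let $B$
be the largest power of two with $B^n\le T$. Then $B>T^{1/n}/2$, and $B^n$ divides
$T$. Assume for now that $B\ge2$.

A \emph{node} of level $j\in[n]$ is an interval
$I=\{iB^j+1,\dots,(i+1)B^j\}\subseteq[T]$. Its \emph{children} are the $B$
consecutive intervals of length $B^{j-1}$ into which it splits. For $a\in\R^T$ and
an interval $J$, let $a_J\in\R^{|J|}$ be the restriction of $a$ to $J$, indexed
from $1$. Restrictions to the children of one node thus lie in a common space.

Suppose that the transcript is known up to the last round of a node $I$. Call an
entry an \emph{export} of a child $J$ if it is appended during $J$ and read in a
round of $I$ after $J$. Let $\Pi_J$ be the orthogonal projection of $\R^{|J|}$ onto
\[
  \{a_J:\ a\text{ is the coefficient vector of an export of }J\}^\perp~.
\]
Define a symmetric matrix $\Delta_I$, supported on $I\times I$, by
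\[
  a^\top\Delta_Ia'=\sum_{J\ne J'}\inner{\Pi_Ja_J,\Pi_{J'}a'_{J'}},
\]
where the sum runs over ordered pairs of distinct children of $I$.

\begin{lemma}\label{lem:invisible}
We have $a^\top\Delta_Ia'=0$ for every test $(a,a')$ of a round $t\le\max I$.
Moreover, for every $a\in\R^T$,
\begin{equation}\label{eq:psd}
  \norm{a_I}^2+a^\top\Delta_Ia\ \ge\ \Big\|\sum_{J\text{ child of }I}\Pi_Ja_J\Big\|^2~.
\end{equation}
\end{lemma}
\begin{proof}
Fix a child $J$. We claim that $\Pi_Ja_J=0$ for the coefficient vector $a$ of every
entry that is appended, played or used as an operand in a round of $I$ after $J$.
Use induction on the position of the entry in the list.
\begin{itemize}
\item If the entry was present before $J$, then $a_J=0$.
\item If it was appended during $J$, then it is an export of $J$.
\item If it was appended after $J$, then it is either a gradient, with $a_J=0$, or a
linear combination of two operands covered by the induction hypothesis.
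\end{itemize}
This proves the claim.

Now let $(a,a')$ be a test of round $t\le\max I$. If $t$ precedes $I$, both vectors
vanish on $I$. Otherwise let $J_0$ be the child containing $t$. For children $J$
after $J_0$ we have $a_J=a'_J=0$. For children $J$ before $J_0$ the claim gives
$\Pi_Ja_J=\Pi_Ja'_J=0$. So only the pair $J=J'=J_0$ could contribute to
$a^\top\Delta_Ia'$, and that pair is excluded from the sum.

For \eqref{eq:psd}, expand the right side and use $\norm{\Pi_Ja_J}\le\norm{a_J}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:period}}\label{app:period}

\begin{proof}
If $B=1$, then $T^{1/n}<2$. In that case orthonormal gradients and $m=1$ give regret
$\sqrt T$, which suffices. So assume $B\ge2$.

\emph{The gradients.} We build their Gram matrix for $t=1,\dots,T$. At step $t$,
extend the current $(t-1)\times(t-1)$ matrix by a unit gradient orthogonal to all
earlier ones, and run round $t$. The play is a combination of earlier gradients, so
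its loss is zero. Then add $\Delta_I/n$ for every node $I$ with $\max I=t$.

After step $t$, the matrix is
$\Gamma^{(t)}=\Id+\frac1n\sum_{\max I\le t}\Delta_I$. Each round belongs to $n$
nodes, so \eqref{eq:psd} gives
\begin{equation}\label{eq:gamma}
  a^\top\Gamma^{(t)}a\ \ge\ \frac1n\sum_{I:\,\max I\le t}
  \Big\|\sum_{J\text{ child of }I}\Pi_Ja_J\Big\|^2\ \ge\ 0~.
\end{equation}
By Lemma~\ref{lem:invisible} and Proposition~\ref{prop:gram}, the additions at step
$t$ do not change the transcript, the losses or the gradient norms of rounds
$1,\dots,t$. Hence any gradients with Gram matrix $\Gamma^{(T)}$ are unit vectors,
give zero loss in every round, and produce the transcript from which all the
$\Pi_J$ were defined. Fix such gradients.

\emph{The period.} We have $\Tr\Pi_J\ge|J|-\#\{\text{exports of }J\}$. Charge each
export of $J$ to a read that makes it an export. A read determines two rounds: the
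one in which it happens and the one in which the entry was appended. At most one
node has these two rounds in different children, so each read is charged at most
once. Therefore
\[
  \sum_I\ \sum_{J\text{ child of }I}\Tr\Pi_J\ \ge\ nT-sT=T~.
\]
Choose a level $j$ whose nodes contribute at least $T/n$ to this sum, and set
$m=B^{j-1}$. From now on $I$ ranges over the $T/(mB)$ nodes of level $j$, and $J$
over the children of $I$.

\emph{The comparator.} For $i\in[m]$, let $G_i$ be the sum of the $g_t$ with
$t\equiv i\pmod m$. The indicator $a$ of this residue class has $a_J=e_i$ for every
$J$. By \eqref{eq:gamma} and Cauchy--Schwarz,
\[
  \norm{G_i}^2\ge\frac1n\sum_I\Big\|\sum_J\Pi_Je_i\Big\|^2
  \ge\frac1n\sum_I\Big(\sum_J(\Pi_J)_{ii}\Big)^2
  \ge\frac{mB}{nT}\Big(\sum_I\sum_J(\Pi_J)_{ii}\Big)^2~.
\]
For $t\equiv i\pmod m$, set $u_t=-G_i/\norm{G_i}$, or $u_t=0$ if $G_i=0$. Then
\[
  R_T(\vec u)=\sum_{i=1}^m\norm{G_i}
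  \ge\sqrt{\frac{mB}{nT}}\sum_I\sum_J\Tr\Pi_J
  \ge\sqrt{\frac{B}{n^3}}\,\sqrt{mT}~.
\]
The theorem follows from $B>T^{1/n}/2$.
\end{proof}

\subsection{The Haar norm and the proof of Proposition~\ref{prop:haar}}\label{app:haar}

\begin{lemma}\label{lem:haar}
We have $HH^\top=\Id+\sum_J\one_J\one_J^\top$, where $J$ ranges over the dyadic
intervals of lengths $1,2,\dots,T/2$. In particular, $\Tr(HH^\top)=T(1+\log T)$.
Moreover, $(HH^\top)^{-1}$ is two-term.
\end{lemma}
\begin{proof}
The columns of $H$ are orthogonal, so a column with support size $L$ is an
eigenvector of $HH^\top$ with eigenvalue $L$. Let $A_\tau$ be the projection that
averages over dyadic intervals of length $\tau$. It fixes the constant column. It
fixes a nonconstant column if $\tau<L$ and annihilates it otherwise. Comparing
eigenvalues, with $\tau$ running over powers of two, gives
\[
  HH^\top=\Id+\sum_{1\le\tau\le T/2}\tau A_\tau,\qquad
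  (HH^\top)^{-1}=\frac1T\Id+\sum_{2\le\tau\le T/2}\frac{\Id-A_\tau}{2\tau}~.
\]
The first identity is the claimed formula. For the last claim, note that
$x^\top(\Id-A_\tau)x$ is the sum of $(x_t-x_{t'})^2/\tau$ over the pairs $t<t'$ that
share a dyadic interval of length $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:haar}]
We use the binary counter argument familiar from tree aggregation (see, e.g.,
\citealp{smooth}). By the proof of Proposition~\ref{prop:sparse}, it suffices to
maintain $\theta_t=\sum_{t'<t}(HH^\top)_{tt'}g_{t'}$. By Lemma~\ref{lem:haar},
$\theta_t=\sum_{J\ni t}\sum_{t'\in J,\,t'<t}g_{t'}$. With
$g_J=\sum_{t\in J}g_t$, it follows that
\[
  \theta_{t+1}=\theta_t+(\log T)\,g_t-\sum_{J:\,\max J=t}g_J~.
\]
Each $g_J$ is either a gradient or the sum of two already computed vectors, and it
is subtracted once. There are fewer than $2T$ intervals $J$.
\end{proof}

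\section{Proofs for Section~\ref{sec:ub} (Fast dynamic regret for two-term norms via trees)}\label{app:tree}

We first treat positive definite matrices $S$ that are \emph{diagonally dominant},
meaning that $S_{vv}\ge\sum_{p\ne v}|S_{vp}|$ for all $v$. Put $\cE(x)=x^\top Sx$.
For $U\subseteq[T]$, let $P_Ux$ be the minimizer of $\cE$ among the vectors that
agree with $x$ on $U$, and put $\cE_U(x)=\cE(P_Ux)$. We use four standard facts.

\begin{enumerate}
\item[(F1)] For the inner product defined by $S$, the map $P_U$ is the orthogonal
projection onto the orthogonal complement of $\{z:z_U=0\}$. Hence, for
$U'\subseteq U$,
\[
  \cE_U(x-P_{U'}x)=\cE_U(x)-\cE_{U'}(x)\ge0~.
\]

\item[(F2)] The matrix of $\cE_U$ is the Schur complement $(K_{UU})^{-1}$, which is
again diagonally dominant \citep{CM}. Add a vertex $0$, with the conventions $x_0=0$
and $e_0=0$. Then there are symmetric weights $\omega_{vp}\ge0$ and signs
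$\epsilon_{vp}$, depending on $U$, such that
\[
  \cE_U(x)=\sum_{\{v,p\}\subseteq U\cup\{0\}}\omega_{vp}(x_v-\epsilon_{vp}x_p)^2~.
\]
The total weight at $v\in U$ is
$\omega_v:=\sum_{p\ne v}\omega_{vp}=((K_{UU})^{-1})_{vv}\ge1/K_{vv}$.

\item[(F3)] We have $\norm{P_Ux}_\infty\le\max_{p\in U}|x_p|$, and $P_\emptyset x=0$.
Indeed, for $v\notin U$, the value $(P_Ux)_v$ minimizes $\cE_{U\cup\{v\}}$ over the
coordinate $v$. By (F2) for $U\cup\{v\}$, it is a weighted average of $0$ and the
numbers $\pm x_p$, $p\in U$.

\item[(F4)] By Cauchy--Schwarz, $x_v^2\le K_{vv}\,\cE(x)$.
\end{enumerate}

\begin{lemma}\label{lem:forest}
Let $S$ be positive definite and diagonally dominant, and let
$\ell=1+\lfloor\log T\rfloor$. There are a tree on $[T]\cup\{0\}$ rooted at $0$ and a
diagonal sign matrix $X$ with the following property. If $V_v$ denotes the set
consisting of $v$ and its descendants, then
\[
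  \widehat K:=X\Big(\sum_{v=1}^TK_{vv}\one_{V_v}\one_{V_v}^\top\Big)X
\]
satisfies $K\preceq51\ell^2\widehat K$ and $\widehat K_{tt}\le24\ell K_{tt}$ for all
$t$.
\end{lemma}
\begin{proof}
For $c\in\mathbb Z$, define the class $C_c=\{v:2^{c-1}<K_{vv}\le2^c\}$, and let
$U_c=\{v:K_{vv}\le2^c\}$. Note that $\ell\ge2$ and $2^\ell>T$.

\emph{Step 1: the elimination order.} Start from $U=[T]$ and repeat the following
stage until $U$ is empty. Take the weights of $\cE_U$, and let $W$ be the part of $U$
in the highest class that meets $U$. Choose $Z\subseteq W$ with $|Z|\ge|W|/8$ such
that every $v\in Z$ sends weight at least $\omega_v/2$ to $(U\setminus Z)\cup\{0\}$.
Then remove $Z$ from $U$.

Such a set exists. Put each element of $W$ in a set $Z_0$ independently with
probability $1/4$, and keep those $v\in Z_0$ that send weight at most $\omega_v/2$
into $Z_0$. By Markov's inequality, each $v\in W$ is kept with probability at least
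$1/8$.

Fix the sets $Z$ once and for all. Since $(7/8)^6<1/2$, each class is exhausted
within $6\ell$ stages.

\emph{Step 2: the random tree.} Independently for each $v$, consider the stage
$(U,Z)$ that removes $v$. Choose a parent $p(v)\in(U\setminus Z)\cup\{0\}$ with
probability proportional to $\omega_{vp}$, and let $\epsilon_v=\epsilon_{v,p(v)}$ be
the sign of the chosen edge. A parent is either $0$ or is removed at a later stage,
so this defines a tree rooted at $0$. Put
\[
  a_v=e_v-\epsilon_ve_{p(v)},\qquad
  L=\sum_{v=1}^T\frac{a_va_v^\top}{K_{vv}},\qquad
  Q_c(x)=\sum_{v\in C_c}\frac{\E\inner{a_v,x}^2}{K_{vv}}~.
\]
Each parent $p$ has probability at most $2\omega_{vp}/\omega_v$, and
$\omega_vK_{vv}\ge1$. So one stage satisfies
\[
  \sum_{v\in Z}\frac{\E\inner{a_v,x}^2}{K_{vv}}
  \le2\sum_{v\in Z}\ \sum_{p\in(U\setminus Z)\cup\{0\}}\omega_{vp}(x_v-\epsilon_{vp}x_p)^2
  \le2\cE_U(x)~.
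\]
In the stages of class $c$ we have $U\subseteq U_c$. By (F1), it follows that
\begin{equation}\label{eq:class}
  Q_c(x)\le12\ell\,\cE_{U_c}(x)\qquad\text{for all }x~.
\end{equation}

\emph{Step 3: summing over the classes.} There may be as many as $T$ classes, so we
localize \eqref{eq:class} before summing. Fix $x$ and $c$, and let
$y=P_{U_{c-\ell}}x$. By (F3) and (F4), $\norm{y}_\infty^2\le2^{c-\ell}\cE(x)$. Hence
\[
  Q_c(y)\le|C_c|\,\frac{4\norm{y}_\infty^2}{2^{c-1}}\le\frac{8|C_c|}{T}\,\cE(x)~.
\]
The form $Q_c$ is positive semidefinite, so \eqref{eq:class} and (F1) give
\[
  Q_c(x)\le2Q_c(x-y)+2Q_c(y)
  \le24\ell\big(\cE_{U_c}(x)-\cE_{U_{c-\ell}}(x)\big)+\frac{16|C_c|}{T}\,\cE(x)~.
\]
The differences in parentheses sum over $c\in\mathbb Z$ to $\ell\,\cE(x)$. Therefore
$\E L\preceq(24\ell^2+16)S\preceq28\ell^2S$.

\emph{Step 4: concentration.} The matrices $Y_v=K^{1/2}a_va_v^\top K^{1/2}/K_{vv}$ are
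independent and positive semidefinite, and $\norm{\sum_v\E Y_v}\le28\ell^2$. A
parent $p\ne0$ of $v$ lies in a class no higher than that of $v$, so
$K_{pp}\le2K_{vv}$. Thus
\[
  \norm{Y_v}=\frac{a_v^\top Ka_v}{K_{vv}}\le(1+\sqrt2)^2<6~.
\]
By Theorem~\ref{thm:chernoff},
$\E\norm{\sum_vY_v}\le28(e-1)\ell^2+6\ln T\le51\ell^2$. Fix a choice of parents with
$\norm{\sum_vY_v}\le51\ell^2$. For this choice, $L\preceq51\ell^2S$.

\emph{Step 5: inversion.} Define $\chi_0=1$ and $\chi_v=\epsilon_v\chi_{p(v)}$, and let
$X$ have diagonal $(\chi_1,\dots,\chi_T)$. Then $\inner{a_v,X\one_{V_w}}$ equals
$\chi_v$ if $v=w$ and $0$ otherwise. So $(a_v)$ and $(\chi_vX\one_{V_v})$ are dual
bases, which gives $L^{-1}=\widehat K$. Inverting $L\preceq51\ell^2S$ yields
$K\preceq51\ell^2\widehat K$.

Finally, $\widehat K_{tt}$ is the sum of $K_{vv}$ over $t$ and its nonzero ancestors.
These are removed at distinct stages. If $t\in C_c$, they lie in classes $c'\le c$,
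with at most $6\ell$ in each class. Hence
$\widehat K_{tt}\le6\ell\sum_{c'\le c}2^{c'}=12\ell\,2^c\le24\ell K_{tt}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
A two-term matrix becomes diagonally dominant after a positive diagonal scaling
\citep{boman}. We recall the argument. Let $\bar S$ have the diagonal of $S$ and the
off-diagonal entries $-|S_{tt'}|$. For $x\ge0$, the two-term representation gives
\[
  x^\top\bar Sx\ge\sum_j\big(|\alpha_j|x_{t_j}-|\beta_j|x_{t'_j}\big)^2\ge0~.
\]
By Perron--Frobenius, each irreducible diagonal block of $\bar S$ has a positive
eigenvector, and the display shows that its eigenvalue is nonnegative. Together
these vectors give an $x>0$ with $\bar Sx\ge0$. This says that $D_0SD_0$ is diagonally
dominant, where $D_0$ has diagonal $x$.

If $K''$ satisfies the theorem for $D_0SD_0$, then $D_0K''D_0$ satisfies it for $S$.
So we may assume that $S$ is diagonally dominant.

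Apply Lemma~\ref{lem:forest}, and order $[T]$ by a depth-first traversal of the tree.
Each $V_v$ is then an interval. Partition it into the maximal aligned blocks of
lengths $1,b,\dots,b^s$ that it contains. There are at most $2(b-1)$ of each length
below $b^s$, and at most $b$ of length $b^s$ because $b^{s+1}\ge T$. Call this
partition $\mathcal J_v$. By Cauchy--Schwarz,
\[
  \one_{V_v}\one_{V_v}^\top\preceq2b(s+1)\sum_{J\in\mathcal J_v}\one_J\one_J^\top~.
\]
Set
\[
  K'=102\,\ell^2b(s+1)\;X\Big(\sum_{v}K_{vv}\sum_{J\in\mathcal J_v}\one_J\one_J^\top\Big)X~.
\]
Then $K'\succeq51\ell^2\widehat K\succeq K$, and
$K'_{tt}=102\,\ell^2b(s+1)\widehat K_{tt}\le2448\,\ell^3b(s+1)K_{tt}$.
\end{proof}

\section{Proofs for Section~\ref{sec:general} (Beyond two-term norms)}

The hard matrices in this section have the form
\begin{equation}\label{eq:hard}
  K_\sigma=\Id+\frac1r\sum_{i=1}^r\sigma_i\sigma_i^\top,\qquad\sigma_1,\dots,\sigma_r\in\{\pm1\}^T,
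\end{equation}
so that $\Tr K_\sigma=2T$.

\begin{lemma}\label{lem:count}
There is a universal constant $C_0\ge2$ such that the following holds. Let
$1\le s\le T\le d$, and let $r\ge C_0s\log T$ be an integer. There are
$\sigma_1,\dots,\sigma_r$ such that every vector learner with at most $sT$ operations
has zero loss on some sequence of unit gradients with
$\inner{K_\sigma,\Gamma}\ge T^2/(32r)$.
\end{lemma}
\begin{proof}
Put $\tau=T^2/(32r)$ and $p=(s+2)T$.

\emph{Duality.} Run a learner on orthonormal gradients. It makes at most $p$ tests
$(a_q,a'_q)$. Let $A_q=\frac12(a_qa_q'^\top+a'_qa_q^\top)$. By
Proposition~\ref{prop:gram}, every $\Gamma\succeq0$ with $\inner{A_q,\Gamma}=\Tr A_q$
for all $q$ is the Gram matrix of unit gradients on which the loss is zero. The set
of such $\Gamma$ is compact, and it contains the positive definite matrix $\Id$.
Semidefinite duality therefore gives
\begin{equation}\label{eq:dual}
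  \max_\Gamma\inner{K_\sigma,\Gamma}
  =\min\Big\{\Tr Q:\ Q=\sum_q\lambda_qA_q\succeq K_\sigma\Big\}~.
\end{equation}
Let $\cQ$ be the set of all positive semidefinite matrices $\sum_q\lambda_qA_q$ with
trace at most $\tau$, taken over all learners with at most $sT$ operations. This set
does not depend on $\sigma$. By \eqref{eq:dual}, it suffices to find $\sigma$ such
that no $Q\in\cQ$ satisfies $Q\succeq K_\sigma$.

\emph{A small net for $\cQ$.} Every $Q\in\cQ$ can be built as follows. Start from
$0,e_1,\dots,e_T$. Append $sT$ linear combinations of two earlier vectors, which
gives a list of at most $p$ vectors. Then select $p$ pairs from the list and a
multiplier $\lambda_q$ for each pair.

There are at most $p^{4p}$ ways to choose the indices. Once they are fixed, the
entries of $Q$ are polynomials of degree at most $2p$ in $3p$ real parameters, some
possibly unused. Apply Theorem~\ref{thm:warren} to the polynomials $Q_{tt'}-h/T$, for
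$t,t'\in[T]$ and integers $|h|\le T^3$. Their number lies between $3p$ and $3T^5$, so
they have at most $(16eT^5)^{3p}$ sign patterns.

Members of $\cQ$ have entries in $[-T^2,T^2]$. Two members with the same sign pattern
thus differ by at most $1/T$ in each entry, and hence by at most $1$ in spectral
norm. Choose one member for each choice of indices and each pattern that occurs.
This gives a set $\cQ_0\subseteq\cQ$ within distance $1$ of every member of $\cQ$, with
\[
  |\cQ_0|\le p^{4p}(16eT^5)^{3p}\le\exp(C_1sT\log T)
\]
for a universal constant $C_1\ge1$. If some $Q\in\cQ$ satisfies $Q\succeq K_\sigma$,
then some $Q_0\in\cQ_0$ satisfies $Q_0\succeq Q-\Id\succeq\sigma_i\sigma_i^\top/r$ for
all $i$.

\emph{The union bound.} Fix $Q_0\in\cQ_0$, and let $\Pi$ project onto its eigenspaces
with eigenvalue at least $T/(2r)$. The rank of $\Pi$ is at most $2r\tau/T=T/16$.
Suppose that $\xi\in\{\pm1\}^T$ satisfies $Q_0\succeq\xi\xi^\top/r$, and let
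$z=(\Id-\Pi)\xi$. Then
\[
  \frac{\norm{z}^4}{r}\le z^\top Q_0z\le\frac{T}{2r}\norm{z}^2,
\]
so $\norm{\Pi\xi}^2\ge T/2$. For uniform $\xi$ and an independent standard Gaussian
vector $\gamma$,
\[
  \E e^{\norm{\Pi\xi}^2/4}=\E e^{\inner{\Pi\gamma,\xi}/\sqrt2}
  \le\E e^{\norm{\Pi\gamma}^2/4}\le2^{T/32}~.
\]
Hence $\PP\{Q_0\succeq\xi\xi^\top/r\}\le e^{-T/8}2^{T/32}\le e^{-T/10}$.

Draw the $\sigma_i$ independently and uniformly. The probability that some
$Q\in\cQ$ dominates $K_\sigma$ is at most $\exp(C_1sT\log T-rT/10)$. This is less than
$1$ for $C_0=11C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
(a) Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $K$, with orthonormal
eigenvectors $v_i$, and put $\lambda_{T+1}=0$. The matrix
$K'=\sum_{i\le s}\lambda_iv_iv_i^\top+\lambda_{s+1}\Id$ dominates $K$, and
$\Tr K'\le(1+T/s)\Tr K$. Apply Proposition~\ref{prop:sparse}.

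(b) Let $r=\lceil C_0s\log T\rceil$ and $S=K_\sigma^{-1}$, with $\sigma$ from
Lemma~\ref{lem:count}. By \eqref{eq:regret}, the price is at least $\sqrt{T/(64r)}$.

(c) Keep the same $r$. If $T<6r^2$, the claim holds for small enough $c$, because
every price is at least $1$. Otherwise let $T_0=\lfloor T/(3r)\rfloor$. Then
$T_0\ge2r\ge\max\{2,s\}$ and $T_0\ge T/(6r)$. Take
$\sigma_1,\dots,\sigma_r\in\{\pm1\}^{T_0}$ from Lemma~\ref{lem:count} with horizon
$T_0$.

Name the first $T_0$ coordinates of $\R^T$ as $x_1,\dots,x_{T_0}$. Since
$T_0+r+rT_0\le T$, we can name further coordinates $z_i$ and $y_{t,i}$ for $i\in[r]$
and $t\in[T_0]$. Call any remaining coordinates $z'_j$, and put $y_{t,0}=0$. For
$\delta>0$, let $S$ be the matrix of the three-term form
\[
  \sum_t\Big(x_t-\frac{y_{t,r}}{\delta\sqrt r}\Big)^2
  +\frac1{\delta^4}\sum_{t,i}\big(y_{t,i}-y_{t,i-1}-\sigma_{i,t}z_i\big)^2
  +\frac1{\delta^2}\sum_iz_i^2+\frac1{\delta^2}\sum_j(z'_j)^2~.
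\]
This is a sum of squares of $T$ linearly independent linear forms. So $K=S^{-1}$ is
the covariance of the random vector that makes these forms independent standard
Gaussians. Explicitly, with all the $\gamma$'s independent standard Gaussians,
\[
  z_i=\delta\gamma_i,\qquad z'_j=\delta\gamma'_j,\qquad
  y_{t,i}=y_{t,i-1}+\sigma_{i,t}z_i+\delta^2\gamma_{t,i},\qquad
  x_t=\frac{y_{t,r}}{\delta\sqrt r}+\gamma''_t~.
\]
The leading $T_0\times T_0$ block of $K$ is $K_\sigma+\delta^2\Id$, and all other
diagonal entries tend to $0$ with $\delta$. Fix $\delta$ so that $\Tr K\le3T_0$.

The learner makes at most $sT_0$ operations in the first $T_0$ rounds. Give it the
gradients of Lemma~\ref{lem:count} in those rounds, and zero gradients afterwards.
Its loss is zero and $\inner{K,\Gamma}\ge T_0^2/(32r)$. By \eqref{eq:regret}, its
price is at least $\sqrt{T_0/(96r)}\ge\sqrt T/(24r)$.
\end{proof}

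\subsection{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

\begin{proof}
Let $S=K_\sigma^{-1}$, with independent uniform $\sigma_i$ in \eqref{eq:hard}, and put
$R=T/(4\sqrt r)$. Fix a learner. Let $L(g)$ be its total loss on $g\in\{\pm1\}^T$, and
let $A=\{g:L(g)\ge-R\}$. This set does not depend on $\sigma$, and $\E L(g)=0$ for
uniform $g$.

Suppose that the learner's price is at most $R/\sqrt{2T}=\sqrt{T/(32r)}$. By
\eqref{eq:regret}, $R-L(g)\ge\sqrt{g^\top K_\sigma g}\ge0$ for all $g$. Markov's
inequality then gives $\PP(A)\ge1/2$. Also, every $g\in A$ has
$\inner{g,\sigma_i}\le2R\sqrt r=T/2$ for all $i$. So each $\sigma_i$ is at Hamming
distance at least $T/4$ from $A$.

By Theorem~\ref{thm:cube}, this has probability at most
$(2e^{-T/16})^r\le e^{-rT/32}$. A union bound over the family completes the proof.
\end{proof}

\section{Supporting Results}

We use the following three published results.

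\begin{theorem}[{\citealp[Theorem 5.1.1]{tropp}}]\label{thm:chernoff}
Let $Y_1,Y_2,\dots$ be finitely many independent random positive semidefinite
$T\times T$ matrices with $\norm{Y_v}\le\beta$. Then
$\E\norm{\sum_vY_v}\le(e-1)\norm{\sum_v\E Y_v}+\beta\ln T$.
\end{theorem}

\begin{theorem}[\citealp{warren}; in this form, \citealp{alon}]\label{thm:warren}
Consider $m$ real polynomials of degree at most $k$ in $\nu\le m$ variables. As the
variables range over $\R^\nu$, the vector of their signs in $\{-,0,+\}^m$ takes at
most $(8ekm/\nu)^\nu$ values.
\end{theorem}

\begin{theorem}[a standard consequence of \citealp{mcdiarmid}]\label{thm:cube}
Let $A\subseteq\{\pm1\}^T$ be nonempty, let $\xi$ be uniform on $\{\pm1\}^T$, and let
$h\ge0$. Then
\[
  \PP(A)\cdot\PP\{\xi\text{ is at Hamming distance at least }h\text{ from }A\}\le e^{-h^2/T}~.
\]
\end{theorem}

\end{document}
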